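\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}[1][Proof]
  {\par\noindent{\bf #1:}}
  {\qquad \hspace*{\fill} $\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\hres}{h_{\mathrm{res}}}
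\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{When do the two data-rate limits for state estimation coincide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For state estimation over a digital channel, topological entropy is the data-rate limit of arbitrarily accurate observation. Restoration entropy is the limit when the error must also stay proportional to the initial error. The second is expected to exceed the first for most systems, and this is known among mixing Anosov diffeomorphisms. We study $C^\infty$ vector fields on a compact trapping region in $\R^n$, allowing equilibria and assuming no uniform hyperbolicity. For $n=3$, we prove that the systems whose two entropies are equal and positive form a nowhere dense set in the $C^\infty$-topology. For every $n$, we show that the systems for which all ergodic measures realizing the restoration entropy are hyperbolic form a $C^1$-open and $C^1$-dense class, on which restoration entropy is continuous. Within this class, equality at a positive value holds if and only if there is a uniformly hyperbolic attractor all of whose periodic orbits realize that value, and such systems are again $C^\infty$-nowhere dense.
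\end{abstract}

\section{Introduction}

In a networked control system, the controller learns the state of the plant through a channel of finite capacity. How much capacity is needed depends on what is asked of the estimate. If the error only has to stay small once the initial error is small enough, the critical capacity is the topological entropy $\htop$, see Savkin \cite{Sav} and Matveev and Pogromsky \cite{MP1}. If the error has to stay below a fixed multiple of the initial error, the critical capacity is the restoration entropy $\hres \geq \htop$ of \cite{MP2}.

The second quantity is the one that is accessible to Lyapunov-type methods. Hafstein and Kawan \cite{HK} proposed to bound it by semidefinite optimization over Riemannian metrics. Kawan, Matveev and Pogromsky \cite{KMP} proved that the infimum of such bounds equals $\hres$, and a subgradient algorithm followed in \cite{KHG}. Hence, it is a basic question when $\hres = \htop$. These are the systems for which the stronger objective costs no extra capacity, and the only ones for which the bounds can approach the topological entropy.

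In the concluding section of \cite{HK}, it is asserted that $\htop < \hres$ for most dynamical systems. Kawan \cite{Kaw} showed that equality forces every measure of maximal entropy to satisfy Pesin's formula. For topologically mixing $C^2$ Anosov diffeomorphisms, he deduced that all invariant measures then have the same sum of positive Lyapunov exponents, a property which small perturbations destroy. This deduction uses the thermodynamic formalism of uniformly hyperbolic systems, so it does not cover systems such as the Lorenz equations. Moreover, the assertion can fail without uniform hyperbolicity. Buzzi, Crovisier and Fisher \cite[Thm.~1]{BCF} proved a formula which amounts to $\htop = \hres$ for $C^1$-\emph{generic} conservative $C^1$-diffeomorphisms that robustly have no dominated splitting.

In this paper, we consider $C^\infty$ vector fields pointing into a compact region $K \subset \R^n$. Here $\hres$ is the largest sum of positive Lyapunov exponents of an ergodic measure. Let $\HC$ be the class of systems for which no measure attaining this maximum has a zero exponent, apart from that of the flow direction. Nothing is required of the other measures. Our results are the following.
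\begin{enumerate}
\item For a system in $\HC$ with $\hres>0$, the equality $\htop = \hres$ holds if and only if there is a uniformly hyperbolic attractor on which every periodic orbit attains $\hres$ (Theorem \ref{thm_equal}). Thus, uniform hyperbolicity, which is the hypothesis of \cite{Kaw}, becomes a conclusion.
\item In every dimension, $\HC$ is open and dense in the $C^1$-topology, and $\hres$ is continuous on $\HC$ (Theorem \ref{thm_class}).
\item For $n=3$, the systems with $\htop = \hres > 0$ are nowhere dense in the $C^\infty$-topology. For arbitrary $n$, the same holds within $\HC$ (Theorem \ref{thm_strict}).
\end{enumerate}
This proves the assertion of \cite{HK} in dimension three, apart from the trivial exception $\hres=0$. For $n \geq 4$, we obtain it on a set that is $C^\infty$-open and $C^1$-dense. We do not prove that this set is $C^\infty$-dense.

The main step is to show that, for a system in $\HC$, the maximizing measures live on equilibria and uniformly hyperbolic sets. The argument belongs to ergodic optimization, cf.~\cite{Boc}. That a uniform upper bound on Birkhoff sums controls the supports of maximizing measures is an observation of Morris \cite{Mo1}. For matrix products over a shift or a uniformly hyperbolic base, related results are in \cite{BG,Mo2}. Our base dynamics is not uniformly hyperbolic, so the bound has to come from the maximizing orbits themselves. We obtain it from a closing lemma in the manner of Katok \cite{Kat}, applied at times selected in the manner of Pliss \cite{Pli}. Uniform Pesin blocks are constructed in a related way in \cite{BCS}, for measures of large entropy.

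The paper has the following structure. Section \ref{sec_prelim} collects notation and known results. In Section \ref{sec_est}, we recall the estimation problem and state our theorems. Section \ref{sec_max} describes the maximizing measures, and Section \ref{sec_proofs} contains the proofs of the theorems. Examples are given in Section \ref{sec_ex}, and Section \ref{sec_concl} discusses what remains open.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} For a linear map $B$ between Euclidean spaces, $\wedge^k B$ is its $k$-th exterior power, and $J(B|F)$ is the factor by which $B$ multiplies volumes in the subspace $F$. We put $\|\wedge^0 B\| = 1$ and $J(B|\{0\}) = 1$. The distance of two subspaces is the distance of their orthogonal projections. Entropies are defined with the natural logarithm, so they have to be divided by $\ln 2$ to give bit rates.

Throughout, $K \subset \R^n$ is a compact $n$-dimensional submanifold with smooth boundary. We write $\XC$ for the set of $C^\infty$ vector fields $f$ on $K$ that point strictly inward along $\partial K$, and consider
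\begin{equation}\label{eq_ode}
  \dot{x} = f(x), \quad f \in \XC.
\end{equation}
We extend $f$ to $\R^n$ with compact support and denote the flow by $\phi_t$. It can be regarded as a flow on a large torus, so results for closed manifolds apply. The compact invariant set $A := \bigcap_{t \geq 0}\phi_t(K)$ lies in the interior of $K$. A \emph{measure of $f$} is an invariant Borel probability measure on $K$, and hence on $A$. Spaces of measures carry the weak$^*$ topology. We write $h_\mu$ for the entropy of $\phi_1$ with respect to $\mu$. The topological entropy on $K$ satisfies $\htop(f) = \sup_\mu h_\mu$.

\paragraph{Lyapunov exponents and restoration entropy.} For a measure $\mu$ of $f$ and $0 \leq k \leq n$, put
\begin{equation*}
  \Lambda_k(\mu) := \inf_{t>0}\frac{1}{t}\int \ln\|\wedge^k\rmD\phi_t\|\,\rmd\mu.
\end{equation*}
This is the integral of the sum of the $k$ largest Lyapunov exponents. As an infimum of continuous functions, it is upper semicontinuous in $(f,\mu)$, with the $C^1$-topology for $f$. For ergodic $\mu$, the sum of the positive exponents is $\lambda^+(\mu) = \max_k\Lambda_k(\mu)$. We identify equilibria and periodic orbits with the ergodic measures they carry.

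By \cite[Thm.~11]{MP2} and the subadditive variational principle \cite[Thm.~A.3]{Mo2}, see also \cite{Kaw}, the restoration entropy on $K$ is
\begin{equation}\label{eq_hres}
  \hres(f) = \inf_{t>0}\frac{1}{t}\max_{x \in K}\max_{0 \leq k \leq n}\ln\|\wedge^k\rmD\phi_t(x)\| = \max_{\mu \text{ ergodic}}\lambda^+(\mu),
\end{equation}
where the infimum is also the limit for $t \to \infty$. The reader may take \eqref{eq_hres} as the definition. It shows that $\hres$ is upper semicontinuous in the $C^1$-topology.

Let $\psi_t(x)$ be the map from $\R^n/\R f(x)$ to $\R^n/\R f(\phi_t(x))$ induced by $\rmD\phi_t(x)$. We identify $\R^n/\R f(x)$ with $f(x)^\perp$. The exponents of the cocycle $\psi$ are called \emph{transversal exponents}. For an equilibrium, these are all $n$ exponents. For any other ergodic measure, one zero is removed from the list.

\begin{definition}
An ergodic measure $\mu$ of $f$ is \emph{maximizing} if $\lambda^+(\mu) = \hres(f)$. It is \emph{hyperbolic} if none of its transversal exponents is zero.
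\end{definition}

\paragraph{Hyperbolic sets.} A compact invariant set $\Gamma$ without equilibria is a \emph{hyperbolic set} if it has a continuous invariant splitting $\R^n = E^u_x \oplus \R f(x) \oplus E^s_x$ such that $\|\rmD\phi_t|E^s\|$ and $\|\rmD\phi_{-t}|E^u\|$ decay exponentially as $t \to \infty$, uniformly on $\Gamma$. It is a \emph{hyperbolic attractor} if, in addition, it has a dense orbit and a forward-invariant neighborhood $U$ with $\bigcap_{t \geq 0}\phi_t(U) = \Gamma$.

Besides Oseledets' theorem and the stable manifold theorem, we use the following known facts.
\begin{enumerate}
\item[(F1)] Every ergodic $\mu$ satisfies $h_\mu \leq \lambda^+(\mu)$, see \cite{Rue}. If $h_\mu = \lambda^+(\mu) > 0$, then the conditional measures of $\mu$ on unstable manifolds have strictly positive densities \cite[Thm.~A, Cor.~6.1.4]{LY}. In particular, for $\mu$-almost every $x$, the support of $\mu$ then contains a neighborhood of $x$ in its strong unstable manifold $W^u(x)$.
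\item[(F2)] The entropy $h_\mu$ is upper semicontinuous in $(f,\mu)$, with the $C^\infty$-topology for $f$, see \cite{Ne2,Yom}. Hence, $\htop$ is upper semicontinuous in this topology, and each $f \in \XC$ has an ergodic measure of maximal entropy.
\item[(F3)] If $\mu$ is an ergodic measure on a hyperbolic set $\Gamma$, then every neighborhood of $\Gamma$ contains hyperbolic periodic orbits $O$ with $\lambda^+(O)$ arbitrarily close to $\lambda^+(\mu)$. This follows from the Anosov closing lemma and the continuity of $E^u$, cf.~\cite{FH}. Every hyperbolic attractor carries an ergodic measure with $h_\mu = \lambda^+(\mu)$, see \cite{BR}.
\item[(F4)] If an ergodic measure $\mu$ of $f$ is not an equilibrium, there are vector fields $f_j \to f$ in $C^1$ with periodic orbits whose measures converge to $\mu$. This is Wen's version \cite{Wen} of Ma\~n\'e's ergodic closing lemma, in the form stated in \cite[Lem.~3.8]{YZ}. We may take $f_j \in \XC$, since a $C^1$-small perturbation makes the orbit hyperbolic, after which it survives smoothing.
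\end{enumerate}

\section{The state estimation problem}\label{sec_est}

A coder measures the state $x_t$ of \eqref{eq_ode} and sends symbols through a noiseless digital channel to an observer, which produces an estimate $\hat{x}_t$. Both know an initial estimate $\hat{x}_0 \in K$ and a bound $\delta \geq \|x_0 - \hat{x}_0\|$, where $x_0 \in K$. Following \cite{MP1,MP2}, one distinguishes two objectives:
\begin{enumerate}
\item[(O1)] \emph{Observation.} For every $\ep>0$, some coder and observer achieve $\sup_t\|x_t - \hat{x}_t\| \leq \ep$ for some $\delta>0$.
\item[(O2)] \emph{Regular observation.} Some coder and observer achieve $\sup_t\|x_t - \hat{x}_t\| \leq G\delta$ for all small $\delta$, with a constant $G$.
\end{enumerate}
The infimum of the channel capacities that permit (O1) is $\htop(f)$, and for (O2) it is $\hres(f)$, see \cite{MP1,MP2}. Both vanish if $\hres(f)=0$. We therefore study the sets
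\begin{align*}
  \EC &:= \{f \in \XC : \htop(f) = \hres(f) > 0\},\\
  \HC &:= \{f \in \XC : \text{every maximizing measure of $f$ is hyperbolic}\}.
\end{align*}

\begin{theorem}\label{thm_equal}
Let $f \in \HC$ with $\hres(f) > 0$. Then $\htop(f) = \hres(f)$ if and only if $K$ contains a hyperbolic attractor all of whose periodic orbits $O$ satisfy $\lambda^+(O) = \hres(f)$. In this case, the support of every ergodic measure of maximal entropy is such an attractor.
\end{theorem}

The next theorem shows that the hypothesis is a mild one.

\begin{theorem}\label{thm_class}
For every $n$, the set $\HC$ is open and dense in $\XC$ in the $C^1$-topology, and $\hres$ is $C^1$-continuous at each point of $\HC$. For $n=3$, it contains every $f \in \XC$ with $\hres(f)>0$ and $\operatorname{div} f \leq 0$ such that $\rmD f$ is invertible at all equilibria.
\end{theorem}

Our last theorem says that (O2) typically needs strictly more capacity than (O1).

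\begin{theorem}\label{thm_strict}
Let $\XC$ carry the $C^\infty$-topology.
\begin{enumerate}
\item[(a)] For $n=3$, the set $\EC$ is nowhere dense.
\item[(b)] For every $n$, the elements of $\EC$ that have at least one hyperbolic maximizing measure form a nowhere dense set. In particular, $\HC \setminus \EC$ contains an open and dense subset of $\HC$, and this subset is $C^1$-dense in $\XC$.
\end{enumerate}
\end{theorem}

\section{Description of the maximizing measures}\label{sec_max}

In this section, we fix $f \in \HC$ and $1 \leq d \leq n-1$, and we write $h := \hres(f)$. Let $\Sigma_d$ be the closure of the union of the supports of all maximizing measures which have exactly $d$ positive exponents and are not equilibria. We assume $\Sigma_d \neq \emptyset$.

\begin{theorem}\label{thm_struct}
The set $\Sigma_d$ is a hyperbolic set with $\dim E^u = d$, and $\ln J(\rmD\phi_t(x)|E^u_x) - th$ is bounded for $x \in \Sigma_d$ and $t \geq 0$. In particular, every ergodic measure on $\Sigma_d$ is maximizing.
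\end{theorem}

We first outline the proof. We express the excess of volume growth over the rate $h$ as a Birkhoff sum of a continuous function. A long orbit segment that often fails to look hyperbolic has negative excess. A segment that looks hyperbolic from both ends and nearly closes up is shadowed by a periodic orbit, so its excess is bounded above. Every segment can be cut into a bounded number of pieces of these two kinds. Hence, the excess is always bounded above, and then it must also be bounded below along maximizing orbits.

\subsection{An additive formulation}

Put $g := \phi_1$ and fix $L \geq 1$ with $\|\rmD f\| \leq L$. Let $Z$ be the compact space of triples $z = (x,F,S)$, where $x \in A$ and $F,S \subset \R^n$ are subspaces of dimensions $d$ and $n-d-1$. If $S = \{0\}$, the conditions on $S$ below are void. Define a homeomorphism $T$ of $Z$ and a continuous function $a$ by
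\begin{align*}
  Tz &:= (g(x),\rmD g(x)F,\rmD g(x)S),\\
  a(z) &:= \ln J(\rmD g(x)|F) + \ln\frac{|\det\rmD g(x)|}{J(\rmD g(x)|S)} - 2h,
\end{align*}
and put $a_N := \sum_{k=0}^{N-1}a \circ T^k$.

Let $\Delta(z)$ be the absolute value of the determinant formed by an orthonormal basis of $F$, the vector $f(x)$ and an orthonormal basis of $S$. The function $\Delta$ is continuous, and it is positive exactly if $\R^n = F \oplus \R f(x) \oplus S$. Since $\rmD g(x)f(x) = f(g(x))$, we have
\begin{equation*}
  \Delta(Tz) = \Delta(z)\frac{|\det\rmD g(x)|}{J(\rmD g(x)|F)\,J(\rmD g(x)|S)}.
\end{equation*}
Hence, $\Delta$ changes at most by the factor $\rme^{2nL}$ in one step, and for $\Delta(z)>0$,
\begin{equation}\label{eq_aN}
  a_N(z) = 2\bigl(\ln J(\rmD g^N(x)|F) - Nh\bigr) + \ln\frac{\Delta(T^Nz)}{\Delta(z)}.
\end{equation}

\begin{lemma}\label{lem_lift}
Every $T$-invariant probability measure $m$ satisfies $\int a\,\rmd m \leq 0$. If $m$ is ergodic and equality holds, then $m$-almost everywhere $\Delta>0$, all exponents on $F$ are positive, and all exponents on $S$ are negative.
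\end{lemma}

\begin{proof}
We may assume that $m$ is ergodic. Let $\nu$ be its projection to $A$. Then $\mu := \int_0^1(\phi_t)_*\nu\,\rmd t$ is an ergodic measure of $f$ with the same exponents. Oseledets' theorem, applied to the invariant subbundles $F$ and $S$ over $(Z,T,m)$, shows that each of them is the sum of its intersections with the Oseledets spaces. Thus, the first term of $a$ integrates to the sum of the $d$ exponents on $F$. The second integrates to the sum of the $d+1$ exponents that remain when those on $S$ are removed. Each sum is at most $\lambda^+(\mu) \leq h$.

In the case of equality, $\mu$ is maximizing, and both lists contain all positive exponents and no negative one. So $\mu$ has at most $d$ positive and at least $d+1$ nonnegative exponents. As $\mu$ is hyperbolic, it is not an equilibrium, and it has exactly $d$ positive exponents and one zero exponent. The latter belongs to $\R f(x)$. Hence, $F$ and $S$ are the unstable and the stable Oseledets space, and $\Delta>0$.
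\end{proof}

Let $\MC$ be the compact set of $T$-invariant probability measures with $\int a\,\rmd m = 0$. Each measure in the definition of $\Sigma_d$ lifts to an element of $\MC$ by means of its unstable and stable Oseledets spaces. Almost all ergodic components of an element of $\MC$ lie in $\MC$. Therefore, the upper semicontinuous functions
\begin{equation*}
  m \mapsto \inf_{k \geq 1}\frac{1}{k}\int\ln\|\rmD g^k(x)|S\|\,\rmd m, \qquad m \mapsto \inf_{k \geq 1}\frac{1}{k}\int\ln\|(\rmD g^k(x)|F)^{-1}\|\,\rmd m
\end{equation*}
are negative on $\MC$ by Lemma \ref{lem_lift}. Choose $\gamma \in (0,L]$ such that both are smaller than $-\gamma$ on $\MC$, and put
\begin{equation*}
  \beta := \frac{\gamma}{8}, \qquad \ep := \frac{\beta}{4}, \qquad \eta := \frac{\ep}{2nL} < 1.
\end{equation*}
Let $G_q$ be the set of $z \in Z$ with $\Delta(z) > 1/q$ for which there are $j,k \in \{1,\ldots,q\}$ with
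\begin{equation*}
  \|\rmD g^j(x)|S\| < \rme^{-\gamma j}, \qquad \|(\rmD g^k(x)|F)^{-1}\| < \rme^{-\gamma k}.
\end{equation*}
These sets are open and increase with $q$, and their union has full measure for every $m \in \MC$. By compactness of $\MC$, we can fix $q$ such that $m(G_q) > 1 - \eta/2$ for all $m \in \MC$. We call the points of $G_q$ \emph{good} and all others \emph{bad}.

\begin{lemma}\label{lem_bad}
Let $b$ be the number of indices $0 \leq k < N$ for which $T^kz$ is bad. Then
\begin{equation}\label{eq_count}
  \|\rmD g^N(x)|S\|,\ \|(\rmD g^N(x)|F)^{-1}\| \leq \rme^{-\gamma N + 2L(b+q)}.
\end{equation}
Moreover, there are constants $N_0,\kappa>0$ such that $N \geq N_0$ and $b \geq \eta N/2$ imply $a_N(z) \leq -\kappa N$.
\end{lemma}

\begin{proof}
Move along the segment, advancing $j$ steps from a good point, with $j$ as in the definition of $G_q$, and one step from a bad point. Stop when fewer than $q$ steps remain. At most $b+q$ steps are not covered by advances from good points, and each of them contributes a factor of at most $\rme^L \leq \rme^{-\gamma+2L}$. This proves \eqref{eq_count} for $S$, and the proof for $F$ is the same.

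If the second claim failed, there would be segments with $N \to \infty$, $b \geq \eta N/2$ and $\liminf a_N/N \geq 0$. A limit of their empirical measures would lie in $\MC$ and give mass at least $\eta/2$ to the closed set $Z \setminus G_q$. This contradicts the choice of $q$.
\end{proof}

\subsection{A closing lemma}

We call an orbit segment $z_0,\ldots,z_N$ of $T$ \emph{admissible} if the proportion of bad points is at most $\eta$ in every initial part $z_0,\ldots,z_k$ and in every final part $z_k,\ldots,z_N$. In particular, $z_0$ and $z_N$ are good. In between, the segment may come arbitrarily close to equilibria.

\begin{lemma}\label{lem_close}
There are $\rho,C_1>0$ such that every admissible segment with $\dist(z_0,z_N) \leq \rho$ satisfies $a_N(z_0) \leq C_1$.
\end{lemma}

\begin{proof}
Write $z_k = (x_k,F_k,S_k)$ and $\theta_k := \min\{k,N-k\}$. The letter $C$ denotes constants that depend neither on the segment nor on the small number $\rho$. As $a$ is bounded, we may assume that $N$ exceeds any given constant.

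{\bf Step 1: Linear estimates}\\
For $i \leq k$, the number of bad points among $z_i,\ldots,z_k$ is at most
\begin{equation*}
  \eta(1 + \min\{k,N-i\}) \leq 1 + \eta(\min\{\theta_i,\theta_k\} + k - i).
\end{equation*}
By \eqref{eq_count}, this gives
\begin{equation}\label{eq_seg}
  \|\rmD g^{k-i}(x_i)|S_i\|,\ \|(\rmD g^{k-i}(x_i)|F_i)^{-1}\| \leq C\rme^{\ep\min\{\theta_i,\theta_k\} - (\gamma-\ep)(k-i)}.
\end{equation}
There is a good point within $\eta(\theta_k+1)$ steps of $z_k$, so $1/\Delta(z_k) \leq C\rme^{\ep\theta_k}$. By Cramer's rule, every $r \in \R^n$ decomposes as
\begin{equation}\label{eq_proj}
  r = r^u + r^cf(x_k) + r^s, \quad r^u \in F_k,\ r^s \in S_k, \qquad \|r^u\| + |r^c| + \|r^s\| \leq C\rme^{\ep\theta_k}\|r\|.
\end{equation}

Since $\Delta(z_N) > 1/q$, there is a linear map $Q$ with $\|Q-I\| \leq C\rho$ that sends $F_N$, $f(x_N)$, $S_N$ to $F_0$, $f(x_0)$, $S_0$. Put $B_k := \rmD g(x_k)$ for $0 \leq k \leq N-2$ and $B_{N-1} := Q\rmD g(x_{N-1})$. From now on, $x_k,F_k,S_k,B_k,\theta_k$ denote the $N$-periodic extensions to $k \in \Z$ of their values for $0 \leq k < N$. Then $B_k$ sends $F_k$, $f(x_k)$, $S_k$ to $F_{k+1}$, $f(x_{k+1})$, $S_{k+1}$, and $|\theta_k - \theta_i| \leq |k-i|$. For all integers $i \leq k$, the product $B_{k,i} := B_{k-1}\cdots B_i$ satisfies
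\begin{equation}\label{eq_dich}
  \|B_{k,i}|S_i\| \leq C\rme^{\ep\theta_i - \gamma(k-i)/2}, \qquad \|(B_{k,i}|F_i)^{-1}\| \leq C\rme^{\ep\theta_k - \gamma(k-i)/2}.
\end{equation}
To see this, cut $[i,k]$ at the multiples of $N$, where $\theta$ vanishes, and apply \eqref{eq_seg} to each of the at most $2 + (k-i)/N$ pieces. For large $N$, the accumulated constants are absorbed by lowering the rate from $\gamma-\ep$ to $\gamma/2$.

{\bf Step 2: A periodic orbit}\\
We look for an $N$-periodic sequence $w = (v_k,\tau_k)$, with $v_k \in F_k \oplus S_k$ and $\tau_k \in \R$, such that $\phi_{1+\tau_k}(x_k+v_k) = x_{k+1} + v_{k+1}$. This means
\begin{equation}\label{eq_lin}
  v_{k+1} - B_kv_k - \tau_kf(x_{k+1}) = r_k
\end{equation}
with $r_k = R_k(v_k,\tau_k)$, where
\begin{equation*}
  R_k(v,\tau) := \phi_{1+\tau}(x_k+v) - x_{k+1} - B_kv - \tau f(x_{k+1}).
\end{equation*}
For periodic sequences, we use the norms $\|w\|_\alpha := \max_k\rme^{\alpha\theta_k}\|w_k\|$.

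First let $(r_k)$ be any $N$-periodic sequence, and decompose $r_k$ as in \eqref{eq_proj} at the index $k+1$. A periodic solution $w = \mathcal{G}r$ of \eqref{eq_lin} is given by
\begin{equation*}
  \tau_k = -r_k^c, \qquad v_k = \sum_{i<k}B_{k,i+1}r_i^s - \sum_{i \geq k}B_{i+1,k}^{-1}r_i^u.
\end{equation*}
By \eqref{eq_proj} and \eqref{eq_dich}, the $i$-th term has norm at most
\begin{equation*}
  C\rme^{(2\ep-2\beta)\theta_i - \gamma|k-i|/2}\|r\|_{2\beta} \leq C\rme^{-\beta\theta_k - (\gamma/2-\beta)|k-i|}\|r\|_{2\beta}.
\end{equation*}
Together with \eqref{eq_proj} for $\tau_k$, this yields $\|\mathcal{G}r\|_\beta \leq C\|r\|_{2\beta}$.

The second derivatives of $R_k$ are uniformly bounded on the unit ball. Both $R_k(0)$ and $\rmD R_k(0)$ vanish unless $k \equiv -1 \bmod N$. In that case, their norms are at most $C\rho$ and $\theta_k \leq 1$. Hence, $\|R(0)\|_{2\beta} \leq C\rho$, and
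\begin{equation*}
  \|R(w) - R(w')\|_{2\beta} \leq C\sqrt{\rho}\,\|w-w'\|_\beta \quad\text{if}\quad \|w\|_\beta,\|w'\|_\beta \leq \sqrt{\rho}.
\end{equation*}
For small $\rho$, the map $\mathcal{G} \circ R$ is thus a contraction of this ball into itself, and its fixed point satisfies $\|w\|_\beta \leq C\rho$. The point $p := x_0+v_0$ lies in $K$, because $A$ lies in the interior of $K$. We have $\phi_P(p) = p$ for $P := N + \sum_{k=0}^{N-1}\tau_k$, and $|P-N| \leq C\rho$.

{\bf Step 3: Volume growth along the periodic orbit}\\
The maps $B_k' := \rmD\phi_{1+\tau_k}(x_k+v_k)$ satisfy $\|B_k'-B_k\| \leq C\rho\,\rme^{-\beta\theta_k}$. Put $W_k := \R f(x_k) \oplus S_k$, $U_k := B_k|F_k$ and $V_k := B_k|W_k$. With respect to the splittings $F_k \oplus W_k$, we obtain from \eqref{eq_proj} and $\beta = 4\ep$ that
\begin{equation*}
  B_k' = \begin{pmatrix} U_k + E_k^{11} & E_k^{12}\\ E_k^{21} & V_k + E_k^{22}\end{pmatrix}, \qquad \|E_k^{jl}\| \leq C\rho\,\rme^{-3\ep\theta_k}.
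\end{equation*}
The map $B_k'$ sends the graph of a linear map $Y:F_k \to W_k$ with $\|Y\| \leq 1$ to the graph of
\begin{equation*}
  \bigl(E_k^{21} + (V_k+E_k^{22})Y\bigr)\bigl(U_k + E_k^{11} + E_k^{12}Y\bigr)^{-1} =: V_kYU_k^{-1} + R_k'(Y).
\end{equation*}
As $U_k^{-1}$ and $V_k$ are uniformly bounded, the supremum and the Lipschitz constant of $R_k'$ on the unit ball are at most $C\rho\,\rme^{-3\ep\theta_k}$. A periodic family of graphs is invariant if
\begin{equation}\label{eq_graph}
  Y_k = \sum_{i<k}B_{k,i+1}\,R_i'(Y_i)\,(B_{k,i+1}|F_{i+1})^{-1} \quad\text{for all } k.
\end{equation}
From \eqref{eq_proj}, \eqref{eq_dich} and $B_{k,i}f(x_i) = f(x_k)$, we get $\|B_{k,i}|W_i\| \leq C\rme^{2\ep\theta_i}$. So the norm and the Lipschitz constant of the $i$-th term in \eqref{eq_graph} are at most
\begin{equation*}
  C\rho\,\rme^{\ep(\theta_k-\theta_i) - \gamma(k-i)/2} \leq C\rho\,\rme^{-(\gamma/2-\ep)(k-i)}.
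\end{equation*}
For small $\rho$, the contraction principle gives a periodic solution with $\max_k\|Y_k\| \leq 1$.

The graph $F'$ of $Y_0$ is invariant under $\rmD\phi_P(p) = B_{N-1}'\cdots B_0'$. Iterating this map and using \eqref{eq_hres}, we find $\ln J(\rmD\phi_P(p)|F') \leq Ph$. The restriction to $F'$ is conjugate to the product of the maps $U_k + E_k^{11} + E_k^{12}Y_k$. The logarithmic volume factor of the $k$-th of them differs from that of $U_k$ by at most $C\rho\,\rme^{-3\ep\theta_k}$, and the sum of these errors over one period is bounded. Consequently,
\begin{equation*}
  \ln J(\rmD g^N(x_0)|F_0) \leq Ph + C \leq Nh + C.
\end{equation*}
Since $\Delta(z_0) > 1/q$ and $\Delta$ is bounded, the claim follows from \eqref{eq_aN}.
\end{proof}

\subsection{Bounded excess and uniform hyperbolicity}

\begin{lemma}\label{lem_bounded}
There is $C_2$ such that $a_N(z) \leq C_2$ for all $z \in Z$ and $N \geq 0$.
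\end{lemma}

\begin{proof}
Put $z_k := T^kz$. Call an interval in $\{0,\ldots,N-1\}$ \emph{heavy} if the proportion of its indices $k$ with $z_k$ bad exceeds $\eta$. Call an index \emph{regular} if it lies in no heavy interval. If $i<j$ are regular, then $z_i,\ldots,z_j$ is admissible.

A maximal run of non-regular indices is a union of heavy intervals. A minimal subfamily with the same union covers each index at most twice, so the proportion of bad points in the run is at least $\eta/2$. By Lemma \ref{lem_bad}, the sum of $a(z_k)$ over the run is at most $N_0\|a\|_\infty$.

Partition $Z$ into $M$ sets of diameter at most $\rho$. Let $i_1$ be the first regular index, if there is one. Given $i_l$, let $j_l \geq i_l$ be the last regular index for which $z_{j_l}$ lies in the same set as $z_{i_l}$, and let $i_{l+1}$ be the next regular index after $j_l$. No set occurs twice, so the procedure stops after at most $M$ rounds. By Lemma \ref{lem_close}, the sum over $i_l \leq k < j_l$ is at most $C_1$. The remaining indices are the $j_l$ and at most $M+1$ maximal runs of non-regular indices. Hence,
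\begin{equation*}
  a_N(z) \leq M(C_1 + \|a\|_\infty) + (M+1)N_0\|a\|_\infty.
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_struct}]
We begin as in \cite{Mo1}. The measurable function $u := \sup_{N \geq 0}a_N$ has values in $[0,C_2]$ and satisfies $u \geq a + u \circ T$. For $m \in \MC$, both sides have the same integral, so they agree $m$-almost everywhere. Thus, every $m \in \MC$ is carried by the compact invariant set
\begin{equation*}
  Z_* := \{z \in Z : a_N(T^kz) \geq -C_2 \text{ for all } k \in \Z,\ N \geq 0\}.
\end{equation*}
In particular, the projection of $Z_*$ to $A$ contains $\Sigma_d$.

By Lemma \ref{lem_bad}, a segment in $Z_*$ of length $N > \max\{N_0,C_2/\kappa\}$ has fewer than $\eta N/2$ bad points. So good points occur with bounded gaps, and $\Delta$ is bounded away from zero on $Z_*$. In particular, $\Sigma_d$ contains no equilibrium. Moreover, \eqref{eq_count} gives
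\begin{equation*}
  \|\rmD g^N(x)|S\|,\ \|(\rmD g^N(x)|F)^{-1}\| \leq C\rme^{-\gamma N/2} \quad\text{on } Z_*.
\end{equation*}
It follows that $S$ consists exactly of the vectors $v$ with $\rmD\phi_t(x)v \to 0$ as $t \to \infty$, and $F$ of those with $\rmD\phi_t(x)v \to 0$ as $t \to -\infty$. Hence, $E^u_x := F$ and $E^s_x := S$ are determined by $x$ and are invariant under the flow on $\Sigma_d$. They are continuous, because $Z_*$ is compact. So $\Sigma_d$ is a hyperbolic set. The bound on the volume growth follows from \eqref{eq_aN}, since $|a_N| \leq C_2$ on $Z_*$.
\end{proof}

\section{Proofs of the main theorems}\label{sec_proofs}

\subsection{The case of equality}

\begin{proof}[Proof of Theorem \ref{thm_equal}]
Let $\htop(f) = \hres(f) > 0$, and let $\mu$ be an ergodic measure of maximal entropy, which exists by (F2). As in \cite{Kaw}, we have
\begin{equation}\label{eq_chain}
  \hres(f) = h_\mu \leq \lambda^+(\mu) \leq \hres(f).
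\end{equation}
So $\mu$ is maximizing, and it is not an equilibrium. By Theorem \ref{thm_struct}, $\Gamma := \supp\mu$ is a hyperbolic set all of whose periodic orbits are maximizing. By ergodicity, $\mu$-almost every orbit is dense in $\Gamma$.

It remains to show that $\Gamma$ is an attractor. By (F1), there are $r>0$ and a set of positive measure such that, for each of its points $x$, the disc of radius $r$ around $x$ in $W^u(x)$ lies in $\Gamma$. Choose a point $x$ with a dense orbit whose backward $\phi_1$-orbit visits this set infinitely often. Unstable manifolds are uniformly contracted in backward time, so $W^u(x) \subset \Gamma$. Local unstable manifolds vary continuously on $\Gamma$, and hence $W^u(y) \subset \Gamma$ for all $y \in \Gamma$.

Thus, the local weak unstable manifold of any $y \in \Gamma$ lies in $\Gamma$. The local strong stable manifolds of its points form a continuous family of disjoint discs of complementary dimension. By invariance of domain, they fill a neighborhood of $y$. So $\Gamma$ uniformly attracts a neighborhood of itself, and it is a hyperbolic attractor.

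Conversely, let $\Gamma$ be an attractor as in the theorem. All periodic orbits in a small neighborhood of $\Gamma$ lie in $\Gamma$. By (F3), every ergodic measure on $\Gamma$ is therefore maximizing, and one of them satisfies $h_\mu = \lambda^+(\mu) = \hres(f)$. Hence, $\htop(f) = \hres(f)$.
\end{proof}

\subsection{Continuity and openness}

The following lemma will be used three times.

\begin{lemma}\label{lem_limit}
Let $f_j \to f$ in $C^1$, and let $\nu_j$ be ergodic measures of $f_j$ with $\nu_j \to \nu$ and $\liminf\lambda^+(\nu_j) \geq \hres(f)$.
\begin{enumerate}
\item[(a)] If each $\nu_j$ has exactly $i$ positive and exactly $k$ nonnegative transversal exponents, then almost every ergodic component of $\nu$ is maximizing and has at most $i$ positive and at least $k$ nonnegative transversal exponents.
\item[(b)] If no $\nu_j$ is hyperbolic, then almost every ergodic component of $\nu$ is maximizing and not hyperbolic.
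\end{enumerate}
\end{lemma}

\begin{proof}
Put $h := \hres(f)$. Every ergodic measure $\mu$ of $f$ satisfies $\Lambda_l(\mu) \leq h$. Equality means that $\mu$ is maximizing and has at most $l$ positive and at least $l$ nonnegative exponents. Passing to a subsequence, we may assume that either all or none of the $\nu_j$ are equilibria. In the first case, $\nu$ is an equilibrium, and semicontinuity gives $\Lambda_i(\nu) = \Lambda_k(\nu) = h$. In the second case, it gives $\Lambda_i(\nu) = \Lambda_{k+1}(\nu) = h$, and these equalities pass to almost every ergodic component. This proves (a). For (b), apply (a) to a subsequence along which $i<k$ are constant.
\end{proof}

\begin{lemma}\label{lem_open}
In the $C^1$-topology, $\hres$ is continuous at every $f \in \HC$, and $\HC$ is open.
\end{lemma}

\begin{proof}
For continuity, only lower semicontinuity is needed, and we may assume $\hres(f)>0$. By Theorem \ref{thm_struct}, a maximizing measure is a hyperbolic equilibrium or is carried by a hyperbolic set. By (F3), $\hres(f)$ is therefore the supremum of $\lambda^+(O)$ over the hyperbolic equilibria and hyperbolic periodic orbits $O$ in $K$. Each of these persists under $C^1$-small perturbations, with continuously varying exponents. This proves lower semicontinuity.

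If $f_j \to f$ with $f_j \notin \HC$, choose non-hyperbolic maximizing measures $\nu_j$ of $f_j$. Then $\lambda^+(\nu_j) \to \hres(f)$, and Lemma \ref{lem_limit}(b), applied to a convergent subsequence, contradicts $f \in \HC$.
\end{proof}

\subsection{Density}

We use the following perturbation, which goes back to Franks \cite{Fr2}. Let $O = \{p(t)\}$ be a periodic orbit or an equilibrium of $f' \in \XC$, and let $\Pi(t)$ be the orthogonal projection onto $f'(p(t))^\perp$. Let $B(t)$ be a smooth family of endomorphisms of these spaces along $O$. For small $r>0$, choose a smooth function $\chi_r:[0,\infty) \to [0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$ and satisfies $|y\chi_r'(y)| \leq r$. Define
\begin{equation*}
  w_r(p(t)+v) := \chi_r(\|v\|)B(t)v, \qquad v \perp f'(p(t)),\ \|v\| \leq r,
\end{equation*}
and extend $w_r$ by zero. As $r \to 0$, we have uniformly
\begin{equation}\label{eq_pert}
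  w_r = o(1), \qquad \rmD w_r(p(t)+v) = \chi_r(\|v\|)B(t)\Pi(t) + o(1).
\end{equation}
The set $O$ is also an orbit of $f'+w_r$, and along it $B(t)$ is added to the generator of the cocycle $\psi$.

The next lemma is a one-sided analogue for flows of the approximation of Lyapunov exponents by periodic orbits in \cite{ABC}.

\begin{lemma}\label{lem_orbit}
Let $f \in \XC$ and $h := \hres(f)$, and let $\mu$ be a maximizing measure with exactly $d \geq 1$ nonnegative transversal exponents. For every $\ep>0$ there is $f_1 \in \XC$ with $\|f_1-f\|_{C^1} < \ep$ and $\hres(f_1) < h+\ep$, which has an equilibrium or a periodic orbit whose $d$ largest transversal exponents sum to more than $h-\ep$.
\end{lemma}

\begin{proof}
If $\mu$ is an equilibrium or a periodic orbit, take $f_1 = f$. Otherwise, choose $0 < \delta < \min\{\ep,1\}$ such that all smooth fields within $C^1$-distance $\delta$ of $f$ lie in $\XC$ and have $\hres < h+\ep$. Put $L := 1 + \sup\|\rmD f\|$ and $\delta' := \delta\rme^{-2L}/8$.

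The representation $\wedge^d$ of the general linear group is absolutely irreducible. By Burnside's theorem and analyticity, the maps $\wedge^d\rme^B$ with $\|B\| \leq \delta'$ therefore span the space of endomorphisms of $\wedge^d\R^{n-1}$. By compactness and homogeneity, there is $c \in (0,1)$ such that for all such endomorphisms $X,Y$,
\begin{equation}\label{eq_span}
  \max_{\|B\| \leq \delta'}\|X(\wedge^d\rme^B)Y\| \geq c\|X\|\|Y\|, \qquad \max_{\|B\| \leq \delta'}|\tr(X(\wedge^d\rme^B))| \geq c\|X\|.
\end{equation}
Fix $\tau \geq 1$ with $|\ln c| < \ep\tau/4$. By subadditivity, the function $\ell(x) := \ln\|\wedge^d\psi_\tau(x)\|$ satisfies $\int\ell\,\rmd\mu \geq \tau h$. For all fields near $f$, this function is bounded in absolute value by $dL\tau$. It is jointly continuous in the field and the point wherever the field does not vanish, and the equilibria of $f$ have $\mu$-measure zero. Hence, (F4) gives $f' \in \XC$ within distance $\delta/2$ of $f$ and a periodic orbit of $f'$ on which the corresponding function $\ell'$ has mean value greater than $\tau(h-\ep/4)$. The minimal period $P$ can be taken arbitrarily large, since $\mu$ is neither periodic nor an equilibrium. With $N := \lfloor P/\tau\rfloor$, averaging over the initial point yields a parametrization $p(t)$ of the orbit with
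\begin{equation*}
  \sum_{i=0}^{N-1}\ell'(p(i\tau)) > N\tau(h-\ep/4).
\end{equation*}

The monodromy map $\psi_P(p(0))$ is the product of the $N$ blocks $\psi_\tau(p(i\tau))$ and a remainder of duration less than $\tau$. We can precede the $i$-th block by any factor $\rme^{B_i}$ with $\|B_i\| \leq \delta'$. Indeed, let $\zeta:\R \to [0,2]$ be smooth, with integral $1$ and support in $(0,1)$. Put
\begin{equation*}
  B(i\tau+t) := \zeta(t)\,\psi_t(p(i\tau))\,B_i\,\psi_t(p(i\tau))^{-1}, \quad 0 \leq t \leq 1,
\end{equation*}
and $B := 0$ on the rest of the orbit. Then $\|B(t)\| \leq \delta/4$, so $f_1 := f'+w_r$ is within distance $\delta$ of $f$ for small $r$.

Choose $B_1,\ldots,B_{N-1}$ successively by the first inequality in \eqref{eq_span}, and then $B_0$ by the second. The $d$-th exterior power of the new monodromy map has a trace of absolute value at least
\begin{equation*}
  c^N\rme^{-dL\tau}\rme^{N\tau(h-\ep/4)} \geq \rme^{N\tau(h-\ep/2) - dL\tau}.
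\end{equation*}
Its spectral radius is at least $2^{-n}$ times this number, and hence exceeds $\rme^{P(h-\ep)}$ if $P$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_class}]
Openness and continuity were shown in Lemma \ref{lem_open}. To prove density, let $f \in \XC$ and $h := \hres(f)$. Let $d$ be the largest number of nonnegative transversal exponents of a maximizing measure. If $d=0$, then $f \in \HC$. Otherwise, for small $\ep>0$, take $f_1$ and its orbit $O = \{p(t)\}$ from Lemma \ref{lem_orbit}. Put $f_2 := f_1 + w_r$, where $w_r$ is defined along $O$ by $B(t) := 4\ep I$. For small $r$, we have $f_2 \in \XC$ and $\|f_2-f\|_{C^1} < 6\ep$. All transversal exponents of $O$ increase by $4\ep$, so
\begin{equation}\label{eq_lower}
  \hres(f_2) > h - \ep + 4d\ep > h.
\end{equation}

By \eqref{eq_hres}, there is $\tau>0$ such that the flow of $f_1$ satisfies $\|\wedge^k\rmD\phi_\tau\| \leq \rme^{\tau(h+\ep)}$ on $K$ for all $k$. We claim that, for small $r$, the cocycle of $f_2$ satisfies
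\begin{equation}\label{eq_upper}
  \|\wedge^k\psi_\tau(x)\| \leq \rme^{\tau(h+2\ep+4k\ep)} \quad\text{for all $x \in K$ and all $k$.}
\end{equation}
Since always $\|\wedge^k\psi_\tau\| \leq \|\wedge^k\rmD\phi_\tau\|$, this is clear if the $f_2$-orbit segment of length $\tau$ starting at $x$ misses the support of $w_r$. Otherwise, the segment is $o(1)$-close to a segment of $O$. By \eqref{eq_pert}, the coefficients of its variational equation differ by $o(1)$ from those of
\begin{equation*}
  \dot{Y} = \bigl(\rmD f_1(p(t)) + 4\ep\chi(t)\Pi(t)\bigr)Y,
\end{equation*}
where $\chi(t) \in [0,1]$ is the value of the cutoff along the segment. Put $\omega := \exp(4\ep\int_0^\tau\chi\,\rmd t) \leq \rme^{4\ep\tau}$. If $O$ is an equilibrium, then $\Pi = I$, and the solution at time $\tau$ is $\omega$ times the derivative of the flow of $f_1$. If $O$ is periodic, the equation preserves the lines $\R f_1(p(t))$, and on the quotient it induces $\omega$ times the cocycle of $f_1$. These lines are $o(1)$-close to the lines spanned by $f_2$ along the segment. In both cases, \eqref{eq_upper} follows.

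Let a maximizing measure of $f_2$ have $i$ positive exponents. Then \eqref{eq_lower} and \eqref{eq_upper} give $4d-1 < 4i+2$, that is, $i \geq d$. If the measure is not hyperbolic, it therefore has at least $d+1$ nonnegative transversal exponents. If this happened for a sequence $\ep \to 0$, then Lemma \ref{lem_limit}(a), applied to a subsequence, would give a maximizing measure of $f$ with the same property. This contradicts the choice of $d$. Hence, $f_2 \in \HC$ for all small $\ep$.

Finally, let $n=3$, $\hres(f)>0$ and $\operatorname{div} f \leq 0$. A maximizing measure has a positive exponent, and hence also a negative one. If it is not an equilibrium, it is thus hyperbolic. At an equilibrium, a vanishing middle exponent would belong to the eigenvalue $0$ of $\rmD f$, which is excluded.
\end{proof}

\subsection{Strict inequality}

The perturbations of the preceding subsection are small only in $C^1$. For the $C^\infty$-topology, we use time changes. Let $\xi > -1$ be a smooth function on $K$. Then $f/(1+\xi) \in \XC$ has the same orbits as $f$, and its cocycle $\psi$ is a reparametrization of that of $f$. Its ergodic measures are the normalizations of $(1+\xi)\nu$, where $\nu$ is an ergodic measure of $f$. By the ergodic theorem, the transversal exponents of $\nu$ are divided by $1 + \int\xi\,\rmd\nu$ under this correspondence.

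\begin{lemma}\label{lem_time}
If $\hres(f)>0$ and $f$ has a hyperbolic maximizing measure $\mu$, then $f$ lies in the $C^\infty$-closure of $\HC$.
\end{lemma}

\begin{proof}
Put $h := \hres(f)$. Let $\NC$ be the compact set of all limits of sequences $\nu_j$ of non-hyperbolic ergodic measures of $f$ with $\lambda^+(\nu_j) \to h$. If $\NC$ is empty, then $f \in \HC$. Otherwise, Lemma \ref{lem_limit}(b) shows that $\mu \notin \NC$. Since $\mu$ is an extreme point of the set of measures of $f$, Milman's theorem shows that it is not in the closed convex hull of $\NC$ either. By the Hahn--Banach theorem and approximation, there is a smooth function $\xi$ with
\begin{equation*}
  \int\xi\,\rmd\mu = 0 < \min_{\nu \in \NC}\int\xi\,\rmd\nu.
\end{equation*}
Put $f_s := f/(1+s\xi)$ for small $s>0$. The measure $\mu$ shows that $\hres(f_s) \geq h$. So a maximizing measure of $f_s$ corresponds to an ergodic measure $\nu_s$ of $f$ with
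\begin{equation*}
  h \geq \lambda^+(\nu_s) \geq h\Bigl(1 + s\int\xi\,\rmd\nu_s\Bigr).
\end{equation*}
Hence, $\int\xi\,\rmd\nu_s \leq 0$, and $\lambda^+(\nu_s) \to h$ as $s \to 0$. If $\nu_s$ could be chosen non-hyperbolic along a sequence $s \to 0$, a limit point $\nu$ would lie in $\NC$ and satisfy $\int\xi\,\rmd\nu \leq 0$, which is impossible. Thus, $f_s \in \HC$ for all small $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_strict}]
By Lemma \ref{lem_open} and (F2), the set $\EC \cap \HC$ is relatively closed in the open set $\{f \in \HC : \hres(f)>0\}$. We show that its interior is empty. Given $f \in \EC \cap \HC$, let $O$ be a periodic orbit in the attractor of Theorem \ref{thm_equal}, and let $\xi \geq 0$ be a smooth function that vanishes exactly on $O$. For every $s>0$, the orbit $O$ is the only maximizing measure of $f/(1+s\xi)$. By \eqref{eq_chain}, each element of $\EC$ has a maximizing measure of positive entropy. So $f/(1+s\xi) \notin \EC$, and $\EC \cap \HC$ is nowhere dense.

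By Lemma \ref{lem_time}, the set in (b) is contained in the union of $\EC \cap \HC$ and the $C^\infty$-boundary of $\HC$. The boundary of an open set is nowhere dense. Together with Theorem \ref{thm_class}, this proves (b).

Now let $n=3$ and $f \in \EC$. An ergodic measure of maximal entropy is maximizing by \eqref{eq_chain}, and it is not an equilibrium. By the inequality in (F1), applied to the flow and to its inverse, it has a positive and a negative exponent. Hence, it is hyperbolic, and (a) follows from (b).
\end{proof}

\section{Examples: the Lorenz system and area-preserving maps}\label{sec_ex}

Consider the Lorenz system
\begin{equation*}
  \dot{x} = \sigma(y-x), \qquad \dot{y} = rx - y - xz, \qquad \dot{z} = xy - bz
\end{equation*}
with arbitrary parameters $\sigma,b>0$ and $r>1$. The field points strictly into every sufficiently large ball $K$ around $(0,0,\sigma+r)$, and its divergence is $-(\sigma+1+b)$. The Jacobian determinant is $\sigma b(r-1)$ at the origin and $-2\sigma b(r-1)$ at the other two equilibria. By \eqref{eq_hres}, the unstable eigenvalue of the origin gives
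\begin{equation}\label{eq_lorenz}
  \hres(f) \geq \frac{1}{2}\Bigl(\sqrt{(\sigma-1)^2+4r\sigma} - \sigma - 1\Bigr) > 0.
\end{equation}
So $f \in \HC$ for all these parameters, by Theorem \ref{thm_class}. The data-rate limit for regular observation therefore depends continuously on the parameters, and more generally on smooth model errors that are small in $C^1$. It strictly exceeds the limit for observation, unless the system has a uniformly hyperbolic attractor whose periodic orbits all have the exponent $\hres(f)$.

\begin{remark}
For $\sigma=10$, $r=28$ and $b=8/3$, the lower bound \eqref{eq_lorenz} is about $17.06$ bits per unit time. Hence, the smaller values in Table 1 of the arXiv version of \cite{HK} cannot be upper bounds on the restoration entropy.
\end{remark}

Theorem \ref{thm_equal} also applies in discrete time. Let $\Phi$ be a $C^\infty$-diffeomorphism of a closed manifold $M$, and let $f_0$ generate its suspension flow on the mapping torus $\widehat{M}$. Embed $\widehat{M}$ in some $\R^n$, let $K$ be a thin closed tube around it with nearest-point projection $\pi$, and put
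\begin{equation*}
  f(x) := f_0(\pi(x)) - (x - \pi(x)).
\end{equation*}
The distance to $\widehat{M}$ decays exactly like $\rme^{-t}$. So $f \in \XC$, $A = \widehat{M}$ and $\htop(f) = \htop(\Phi)$. The transversal exponents are the exponents of $\Phi$, together with copies of $-1$. For smooth maps, we can now remove the Anosov hypothesis from \cite[Cor.~1]{Kaw}.

\begin{corollary}
Let $\Phi$ be an area-preserving $C^\infty$-diffeomorphism of a closed connected surface $M$ with
\begin{equation*}
  \htop(\Phi) = \lim_{k \to \infty}\frac{1}{k}\max_{x \in M}\ln\|\rmD\Phi^k(x)\| > 0.
\end{equation*}
Then $\Phi$ is $C^\infty$-conjugate to a hyperbolic linear automorphism of the $2$-torus.
\end{corollary}

\begin{proof}
The exponents of each ergodic measure of $\Phi$ have the form $\pm\lambda$. Hence, the limit equals $h := \hres(f)$, and $f \in \EC \cap \HC$. Let $\Gamma \subset \widehat{M}$ be the attractor of Theorem \ref{thm_equal}. Recurrent points are dense in $\widehat{M}$, and those near $\Gamma$ lie in $\Gamma$. So $\Gamma$ is open and closed in $\widehat{M}$, and thus $\Gamma = \widehat{M}$. The normal bundle is uniformly contracted, so $E^u$ is tangent to $\widehat{M}$. It follows that $\Phi$ is Anosov and that all its periodic orbits have the exponents $\pm h$.

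An Anosov surface diffeomorphism is topologically conjugate to a hyperbolic toral automorphism \cite{Fr1,Ne1}. This automorphism has entropy $h$, and hence exponents $\pm h$. A conjugacy between $C^\infty$ Anosov surface diffeomorphisms that preserves the exponents of all periodic orbits is a $C^\infty$-diffeomorphism \cite{Lla}.
\end{proof}

\begin{remark}
The same construction, applied to a hyperbolic toral automorphism, gives an element of $\EC \cap \HC$. Applied to its product with the identity map of a circle, it gives an element of $\EC$ without any hyperbolic set. So the hypothesis $f \in \HC$ cannot be dropped from Theorem \ref{thm_equal}.
\end{remark}

\section{Concluding remarks}\label{sec_concl}

For a $C^1$-open and dense class of smooth systems in every dimension, we have determined when regular observation needs no more capacity than observation. Unless both limits vanish, this requires a uniformly hyperbolic attractor whose infinitely many periodic orbits all expand unstable volume at the same, maximal rate. For every other system in this class with $\hres>0$, the proof of Lemma \ref{lem_open} provides a single equilibrium or periodic orbit $O$ with $\lambda^+(O) > \htop$. This orbit keeps every upper bound on restoration entropy, in particular those obtained from Riemannian metrics, away from the topological entropy.

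In dimension three, equality at a positive value is nowhere dense in the $C^\infty$-topology without any further hypothesis. For $n \geq 4$, this statement is not proved here. By Theorem \ref{thm_strict}(b), the only systems left to consider are those in $\EC$ for which every maximizing measure has a vanishing transversal exponent. It would suffice to show that $\HC$ is $C^\infty$-dense, but our density argument relies on the ergodic closing lemma and on perturbations that are small only in $C^1$.

\end{document}
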